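# How much gain does relative $H_\infty$ consensus require? Bounds for chains of unstable parameter varying agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Protocols designed for relative $H_\infty$ consensus tend to have high gains. Ugrinovskii suggested that large Lipschitz constants are one cause, and that linear parameter varying modelling may lower the gains. We show that the consensus objective forces high gains even without a nonlinearity. Consider a directed chain with $N$ noisy links and first-order bilinear agents that are unstable at some parameter value. Up to polynomial factors, the least gain of a static schedule with disagreement level $\gamma>1$ lies between $e^{N/(2\gamma^2)}$ and $e^{N/(2(\gamma^2-1))}$. For linear dynamic protocols the least gain is $N^{\pi/(2\arccos(1/\gamma))+o(1)}$. Both statements hold under every bound on the parameter rate. The upper bounds extend to Lipschitz agents of any order with full-state links. With scalar links, unstable linear agents of any order obey the same polynomial lower bound, and an exponential one for static schedules.

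## 1 Introduction

Relative $H_\infty$ consensus measures a network by the energy of the disagreement that disturbances create between neighbours [10]. In [11], Ugrinovskii extended this approach to parameter varying agents with a Lipschitz nonlinearity and noisy links, and constructed continuous schedules of static gains.

High gains motivate that construction, and they are also the subject of its closing hypothesis. The hypothesis is that they stem in part from conservatism caused by large Lipschitz constants, so that linear parameter varying (LPV) modelling along the trajectory may reduce them.

This paper determines how far such a reduction can go on a directed chain. The lower bounds do not depend on the design method, and in particular make no use of the matrix inequalities of [11]. For unstable first-order bilinear agents, every disagreement level $\gamma>1$ is achievable and no smaller level is. Yet a static schedule that comes within any fixed factor of this optimum needs gains exponential in the length $N$ of the chain. Constant gains attain nearly the same exponential rate, with the Lipschitz constant entering only as a prefactor.

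Filtering, on the other hand, gives an exponential saving. If each agent passes its innovation through a linear filter, the least gain becomes

$$
N^{1/\alpha_\gamma+o(1)},\qquad \alpha_\gamma\triangleq\frac{2}{\pi}\arccos\frac1\gamma .
$$

Identical filters attain this exponent. It cannot be improved by filters of any order, even if they differ between agents and depend on $N$. This lower bound is the main technical result.

The closest earlier work concerns string stability. Identical predecessor-following controllers amplify disturbances along a vehicle string [9], and the problem persists for heterogeneous controllers under uniform design constraints [6]. Pates and Yamamoto [8] showed that, for identical agents with a right half-plane pole, no fixed controller keeps the network sensitivity bounded as the string grows. Farnam and Sarlette [3] proved an impossibility result for homogeneous sampled controllers, using disturbances spread along the chain. Khatir and Davison [5] and Pates [7] obtained positive results by varying the controller along the string, an idea also used in Theorem 2. We are not aware of an earlier exponential lower bound on static gains, or a sharp exponent for dynamic protocols, at a prescribed disagreement level.

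Two ideas are borrowed from analysis. The proof of Theorem 1 tests a weighted inequality of Hardy type [4]. For identical agents, a disagreement bound uniform in $N$ is a discrete maximal regularity estimate, which is governed by Ritt's condition [1]. Fractional powers are a known way to meet that condition [2], and this suggested the filter in Theorem 4.

Section 2 formulates the problem and Section 3 states the bounds. Section 4 combines them for bilinear agents, Section 5 gives examples, and Section 6 concludes. All theorems are proved in the Appendix.

**Notation.** $\|\cdot\|$ is the Euclidean or induced norm, $\|\cdot\|_2$ is the $L_2[0,\infty)$ norm, and $'$ denotes transposition. We write $\mathrm j=\sqrt{-1}$ and $\mathbf C_+=\{s:\operatorname{Re}s>0\}$. The square matrix $D$ has $1$ on the diagonal, $-1$ on the subdiagonal and zeros elsewhere. Bold letters denote stacked signals. A *block* $(l,m]$ is the set of integers $i$ with $l<i\le m$.

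## 2 Problem formulation

### 2.1 A chain of parameter varying agents

The reference system has index $-1$ and the agents have indices $0,\dots,N$. They obey

$$
\dot x_i=A(\rho(t))x_i+\phi(x_i)+u_i+B_i\eta_i,\qquad x_i\in\mathbf R^n,\quad u_{-1}=0. \tag{1}
$$

Here $\eta_i$ is a disturbance, $\rho(t)$ takes values in a compact interval $\Gamma$, $A(\cdot)$ is continuous and $\phi$ is globally Lipschitz. Let $L>0$ be a Lipschitz constant of $x\mapsto A(\rho)x+\phi(x)$ for all $\rho\in\Gamma$, large enough that $\|B_i\|\le L/2$ for all $i$.

Agent $i\ge0$ receives only the signal $Hx_{i-1}+w_i$, where $\|H\|=1$ and $w_i$ is the link noise. Its disagreement and innovation are

$$
d_i=x_i-x_{i-1},\qquad \zeta_i=w_i-Hd_i .
$$

This is the model of [11] on a directed path with $N$ links, in which only agent $0$ observes the reference. The links are *scalar* if $H$ is a row vector and *full-state* if $H=I$. For first-order agents we take $H=1$, so both terms apply.

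### 2.2 Protocols and their gain

A *static schedule* is the protocol of [11],

$$
u_i=K_i(\rho(t))\zeta_i .
$$

In a *dynamic protocol*, $u_i$ is the output of a finite-dimensional linear filter driven by $\zeta_i$, whose coefficients may depend on $\rho(t)$. Let $K_i(\rho,s)$ be its transfer function at a fixed $\rho$. The *gain* of a protocol is

$$
\kappa=\sup\{\|K_i(\rho,s)\|:\ 0\le i\le N,\ \rho\in\Gamma,\ s\in\mathbf C_+\}.
$$

Let $\mathbf e$ collect the errors $x_i-x_{-1}$ and the filter states.

**Definition 1.** A protocol *achieves level $\gamma$ along $\rho(\cdot)$* if the following hold for all initial conditions.

(i) Without disturbances, $\mathbf e(t)$ decays exponentially.

(ii) There is a constant $C$ such that, for all $L_2$ disturbances,

$$
\sum_{i=1}^N\|d_i\|_2^2\le\gamma^2\big(\|\mathbf w\|_2^2+\|\boldsymbol\eta\|_2^2\big)+C\|\mathbf e(0)\|^2 . \tag{2}
$$

(iii) For all $L_2$ disturbances, $\mathbf e(t)\to0$.

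This is weak robust synchronization as in [11, Definition 1], except that [11] gives the reference disturbance a larger weight. Our upper bounds therefore apply to that definition. So do the lower bounds, since the only disturbances they use are $w_1,\dots,w_N$.

The schedules of [11] are designed for all signals satisfying a rate bound. Every such class contains the constant signals, so a lower bound along one constant signal applies under every rate bound.

## 3 The main results

We treat static schedules first, then dynamic protocols, and finally gains designed for a single trajectory. Throughout, $\gamma>1$. For unstable linear agents with scalar links no level $\gamma\le1$ is achievable; see Section 7.1.

### 3.1 Static schedules

**Theorem 1.** *Let $n=1$, $\phi=0$ and $A(\rho_*)=a>0$. Every static schedule that achieves level $\gamma$ along $\rho\equiv\rho_*$ has*

$$
\kappa\ \ge\ \frac{a}{3N^{3/4}}\exp\Big(\frac{N-1}{2\gamma^2}\Big).
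$$

In particular, gains bounded by a polynomial in $N$ force $\gamma^2$ to be at least of order $N/\ln N$.

**Theorem 2.** *Let $H=I$, with $n$ and $\phi$ arbitrary, and put $\mu=(1-\gamma^{-2})^{1/2}$. The constant gains $K_i=k_iI$, where*

$$
k_i=\frac{3L}{\mu(1-\mu)}\big(\mu^{-i-1}-1\big), \tag{3}
$$

*achieve level $\gamma$ along every measurable $\rho(\cdot)$, and*

$$
\kappa\ \le\ 6L\gamma^2\exp\Big(\frac{N+2}{2(\gamma^2-1)}\Big).
$$

### 3.2 Dynamic protocols and agents of higher order

**Theorem 3.** *Let the links be scalar, let $\phi=0$, and suppose $A(\rho_*)$ has an eigenvalue in $\mathbf C_+$. For every $\varepsilon>0$ there are $c>0$ and $N_0$, depending only on $A(\rho_*)$, $\gamma$ and $\varepsilon$, such that the following hold for $N\ge N_0$.*

*(a) Every dynamic protocol that achieves level $\gamma$ along $\rho\equiv\rho_*$ has $\kappa\ge N^{1/\alpha_\gamma-\varepsilon}$.*

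*(b) Every static schedule that does so has $\kappa\ge e^{cN}$.*

The proof studies blocks of agents that pass signals of a given frequency almost unchanged. On such a block, the disagreement bound confines a weighted sum of the agents' sensitivity functions to a sector. The Schwarz lemma then limits how fast this sum grows with frequency. Repeating the argument on shorter blocks produces an agent of very high bandwidth.

**Theorem 4.** *Let $H=I$, with $n$ and $\phi$ arbitrary, and let $0<\alpha<\alpha_\gamma$. There is a constant $C=C(\gamma,\alpha)$ such that, for every $N$, some stable proper rational scalar filter $K(s)$, used by all agents without scheduling, achieves level $\gamma$ along every measurable $\rho(\cdot)$ and has*

$$
\kappa\le CLN^{1/\alpha}.
$$

**Remark 1.** Theorem 3 remains true if $\kappa$ is replaced by the largest closed-loop $L_2$ gain from $w_i$ to $u_i$; see (12). Unstable filters therefore do not avoid the bound.

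**Remark 2.** Theorems 1 and 3 apply to any network containing a path $0\to1\to\dots\to N$, provided nodes $1,\dots,N$ have no other inputs and no directed path leads from them to node $0$. The remaining edges only add to the disagreement.

### 3.3 Gains designed for one trajectory

A designer who knows $\rho(\cdot)$ in advance need not provide for constant signals, and may use arbitrary functions of time as gains. For levels close to the optimum, the gain is still exponential.

**Theorem 5.** *Let $\phi=0$ and $1<\gamma<4/\pi$, with $n$ and $H$ arbitrary. Fix a signal $\rho(\cdot)$ such that the mean of $\operatorname{tr}A(\rho(\cdot))$ over $[0,t]$ is at least $a>0$ for all large $t$. If $u_i=K_i(t)\zeta_i$ achieves level $\gamma$ along this signal, where the $K_i$ are measurable and $\|K_i(t)\|\le\kappa$, then*

$$
\kappa\ \ge\ \frac an\Big(\frac{2}{\pi\gamma-2}\Big)^{N-1}.
$$

## 4 Application to single-input bilinear systems

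Let $n=1$, $\phi=0$ and $A(\rho)=a_0+\rho\Delta$, and suppose $A(\rho)>0$ somewhere on $\Gamma$. Fix $L$ and a rate bound $\nu\in[0,\infty]$. Let $\kappa_{\rm st}(N)$ be the infimum of the gains of static schedules that achieve level $\gamma$ along every signal with $|\dot\rho|\le\nu$. Define $\kappa_{\rm dyn}(N)$ in the same way for dynamic protocols. Theorems 1–4 all apply, and give the following.

**Corollary 1.** *For these agents, every $\gamma>1$ and every $\nu$,*

$$
\frac1{2\gamma^2}\le\liminf_{N\to\infty}\frac{\ln\kappa_{\rm st}(N)}N\le\limsup_{N\to\infty}\frac{\ln\kappa_{\rm st}(N)}N\le\frac1{2(\gamma^2-1)},
$$

$$
\lim_{N\to\infty}\frac{\ln\kappa_{\rm dyn}(N)}{\ln N}=\frac{\pi}{2\arccos(1/\gamma)} .
$$

This quantifies the hypothesis of [11] for long chains of such agents. Compare the best static schedule for level $\gamma$, based on the exact LPV model, with the constant gains (3) for a level $\tilde\gamma$, based only on a Lipschitz bound. If $\tilde\gamma^2>\gamma^2+1$, the constant gains are smaller for all large $N$, however crude the Lipschitz bound is.

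## 5 Examples

**First-order agents.** Let $A=1$, $N=100$ and $\gamma=\sqrt2$. Any gains $k_i>1$ synchronize the chain, but Theorem 1 shows that level $\gamma$ requires a static gain above $5\times10^8$. As $N$ grows, the least dynamic gain is $N^{2+o(1)}$ at this level, and $N^{3/2+o(1)}$ at level $2$.

The disagreement objective is responsible for the exponential growth. To see this, consider instead the ordinary $H_\infty$ norm from $(w_1,\dots,w_N)$ to the synchronization errors. For every synchronizing protocol this transfer matrix equals $D^{-1}$ at $s=1$, so its norm is at least $N/\sqrt3$. With the identical gains $k_i=N+1$, every entry has modulus at most $(1+1/N)^N<e$ on $\mathbf C_+$, so the norm is at most $eN$. For that objective, gains linear in $N$ already come within a constant factor of the optimum.

**Chaotic oscillators.** The nominal slave system in [11, Section 5] has $\phi=0$ and

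$$
A(\rho)=\begin{bmatrix}-22.5&22.5\\10.5-\rho&13.5\end{bmatrix},\qquad \det A(\rho)=22.5(\rho-24).
$$

It has a positive eigenvalue whenever $\rho<24$. The signal $\rho\equiv0$ is generated by the master at its equilibrium at the origin. By Theorem 3(b), a chain of these oscillators with scalar links needs exponentially large static gains to maintain any fixed level along that signal.

## 6 Conclusion

On a chain of unstable first-order bilinear agents, neither a better model nor a less conservative design condition can remove the exponential gains of static schedules. Dynamic protocols reduce the gain to a power of $N$, and the exponent is known exactly.

Several questions remain open. The exponential rate in Corollary 1 is determined only within the factor $\gamma^2/(\gamma^2-1)$. Theorem 5 is proved only for $\gamma<4/\pi$. The lower bounds do not cover nonlinear protocols, or filters whose coefficients depend explicitly on time.

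## 7 Appendix

### 7.1 Reduction to an inequality for sequences

Assume scalar links and $\phi=0$, and suppose level $\gamma$ is achieved along $\rho\equiv\rho_*$. Write $A=A(\rho_*)$, and let $p\in\mathbf C_+$ be an eigenvalue of $A$. Take zero initial conditions and let only $w_1,\dots,w_N$ be nonzero. The Laplace transforms $z_i$ of $Hx_i$ satisfy

$$
z_0=0,\qquad z_i=T_i(z_{i-1}+w_i), \tag{4}
$$

where $T_i=1-S_i$ and

$$
S_i(s)=\big(1+H(sI-A)^{-1}K_i(\rho_*,s)\big)^{-1}.
$$

The function $S_i$ is the ratio of the open-loop and closed-loop characteristic polynomials of agent $i$. The latter is Hurwitz by Definition 1(i). Hence $S_i$ is analytic on $\mathbf C_+$ and $S_i(p)=0$.

Call a finite sequence of complex numbers $(T_i)$ *$\gamma$-admissible* if (4) implies

$$
\sum_i|z_i-z_{i-1}|^2\le\gamma^2\sum_i|w_i|^2 \tag{5}
$$

for all complex $w_i$. By (2) and $\|H\|=1$, the sequence $(T_i(s))_{i=1}^N$ is $\gamma$-admissible for every $s\in\mathbf C_+$.

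The restriction of an admissible sequence to a block is admissible, as one sees by setting $w_i=0$ outside the block. In particular $|T_i|\le\gamma$ on $\mathbf C_+$. Since $T_i(p)=1$ and $T_i(\infty)=0$, the maximum principle gives $\gamma>1$.

### 7.2 Proof of Theorem 1

Write $k_i=K_i(\rho_*)$. Stability gives $a<k_i\le\kappa$. At $s=a+\mathrm j\omega$, $\omega>0$, we have $1/T_i=1+g_i$ with $g_i=\mathrm j\omega/k_i$. With $G=\operatorname{diag}(g_i)$, inequality (5) reads

$$
\|Dz\|\le\gamma\|Dz+Gz\|\qquad\text{for all }z\in\mathbf C^N .
$$

For $\lambda=\gamma^2/(\gamma^2-1)$ and any vectors $d,v$,

$$
\lambda\big(\gamma^2\|d+v\|^2-\|d\|^2\big)=\gamma^2\|d+\lambda v\|^2-\|\lambda v\|^2 .
$$

Apply this with $d=Dz$ and $v=Gz$, and absorb $\lambda$ into the arbitrary frequency $\omega$. This gives $\|G(D+G)^{-1}\|\le\gamma$ for all $\omega>0$. Transposing,

$$
\|y\|\le\gamma\|G^{-1}(D'+G)y\|\qquad\text{for all }y\in\mathbf C^N. \tag{6}
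$$

Put $\tau=\omega^2$ and define

$$
P_i=\prod_{l=i}^N\Big(1+\frac{\tau}{k_l^2}\Big),\qquad \Omega_i=\ln P_i,\qquad y_i=\frac{\Omega_i}{\prod_{l=i}^N(1+g_l)},
$$

with $P_{N+1}=1$ and $\Omega_{N+1}=0$. Entry $i$ of $G^{-1}(D'+G)y$ has squared modulus

$$
\frac{(\ln P_i-\ln P_{i+1})^2}{P_i-P_{i+1}}\le\frac1{P_{i+1}}-\frac1{P_i},
$$

by the Cauchy–Schwarz inequality applied to $\int dP/P$. These bounds sum to less than $1$, so (6) yields

$$
\sum_{i=1}^N\Omega_i(\tau)^2e^{-\Omega_i(\tau)}\le\gamma^2\qquad\text{for all }\tau>0. \tag{7}
$$

Integrate (7) against $d\tau/\tau$ from $\tau_0=a^2N^{-3/2}$ to $\tau_1=9\kappa^2$. Each $\Omega_i$ is increasing and concave, and vanishes at $0$. Hence $d\tau/\tau\ge d\Omega_i/\Omega_i$, and term $i$ contributes at least

$$
\int_{\Omega_i(\tau_0)}^{\Omega_i(\tau_1)}\Omega e^{-\Omega}\,d\Omega\ \ge\ 1-\tfrac12\Omega_i(\tau_0)^2-\big(1+\Omega_i(\tau_1)\big)e^{-\Omega_i(\tau_1)} .
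$$

We have $\Omega_i(\tau_0)\le N^{-1/2}$ and $\Omega_i(\tau_1)\ge(N-i+1)\ln10$. Since $\sum_{m\ge1}(1+m\ln10)10^{-m}<\frac12$, summation over $i$ gives

$$
N-1\le\gamma^2\ln\big(9\kappa^2N^{3/2}/a^2\big).
$$

This is the stated bound. $\square$

### 7.3 Proof of Theorem 2

For $H=I$ and $0\le i\le N$, equation (1) gives

$$
\dot d_i=u_i-u_{i-1}+\xi_i,\qquad \|\xi_i\|\le L(\|d_i\|+h_i), \tag{8}
$$

where $h_i=(\|\eta_i\|+\|\eta_{i-1}\|)/2$. Note that $\sum_ih_i^2\le\|\boldsymbol\eta\|^2$.

Let $V=\sum_{i=0}^N\|d_i\|^2/k_i$ and $k_{-1}=0$. Since $u_i=k_i\zeta_i$ and $w_i=d_i+\zeta_i$, the derivative of term $i$ is the sum of the three left-hand sides below:

$$
\begin{aligned}
2d_i'\zeta_i&=\|w_i\|^2-\|d_i\|^2-\|\zeta_i\|^2,\\
-2\frac{k_{i-1}}{k_i}d_i'\zeta_{i-1}&\le\|\zeta_{i-1}\|^2+\frac{k_{i-1}^2}{k_i^2}\|d_i\|^2,\\
\frac2{k_i}d_i'\xi_i&\le\frac{2Lk_i+L^2}{k_i^2}\|d_i\|^2+h_i^2 .
\end{aligned}
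$$

The second line is absent for $i=0$. The gains (3) satisfy $k_i\ge L$ and $\mu k_i=k_{i-1}+3L/\mu$. Therefore

$$
\mu^2k_i^2=\mu k_ik_{i-1}+3Lk_i\ge k_{i-1}^2+2Lk_i+L^2 .
$$

The terms in $\zeta_i$ telescope, and we obtain

$$
\dot V\le-\gamma^{-2}\|\mathbf d\|^2+\|\mathbf w\|^2+\|\boldsymbol\eta\|^2 .
$$

This proves (i) and (ii). It also gives $\mathbf d\in L_2$, so $\dot{\mathbf d}\in L_2$ by (8), and (iii) follows. The bound on $\kappa=k_N$ follows from $1/(1-\mu)\le2\gamma^2$ and $\mu^{-2}\le e^{1/(\gamma^2-1)}$. $\square$

### 7.4 Proof of Theorem 3

We begin with two properties of admissible sequences.

**Lemma 1.** *Let $(T_i)_{i\ge1}$ be $\gamma$-admissible and $S_i=1-T_i$. For $l\le m$ put $Z_{l,m}=\sum_{i=1}^l|T_iT_{i+1}\cdots T_m|$. Then*

$$
\sum_{m>l}|S_m|^2Z_{l,m-1}^2\le\gamma^2l,\qquad |Z_{l,m}-Z_{l,l}|\le\gamma\sqrt{l(m-l)},\qquad Z_{l,m}\le\gamma\sqrt{lm}.
$$

*Proof.* For $i\le l$ choose $w_i$ of modulus one with $T_i\cdots T_lw_i\ge0$. Set $w_i=0$ for $i>l$. Then $|z_m|=Z_{l,m}$ for $m\ge l$, and $z_m-z_{m-1}=-S_mz_{m-1}$ for $m>l$. The first claim follows from (5). The other two follow from (5) and the Cauchy–Schwarz inequality. $\square$

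**Lemma 2.** *Let $(T_i)$ be $\gamma$-admissible and let $|c_i|\le\beta<1/\gamma$. Then the sequence*

$$
\tilde T_i=\frac{(1-c_i)T_i}{1-c_iT_i}
$$

*is $\tilde\gamma$-admissible, where $\tilde\gamma=2\gamma/(1-\beta\gamma)$.*

*Proof.* The relation $z_i=\tilde T_i(z_{i-1}+w_i)$ is (4) with $w_i$ replaced by $c_i(z_i-z_{i-1})+(1-c_i)w_i$. Hence $\|Dz\|\le\gamma(\beta\|Dz\|+2\|w\|)$. $\square$

Let $U_1\subset U_2$ be the closed discs centred at $p$ with radii $\operatorname{Re}p/(8\gamma)$ and $\operatorname{Re}p/(4\gamma)$. For $R>0$ and a block $J$ define

$$
\sigma_i(R)=\max_{s\in U_1}|S_i(Rs)|,\qquad E_J(R)=\sum_{i\in J}\sigma_i(R).
$$

Call $J$ *transparent at $R$* if $E_J(R)\le\frac12$. By Cauchy's formula, $\sigma_i(R)$ is at most twice the mean of $|S_i(Rs)|$ over $s\in\partial U_2$. Consequently

$$
E_J(R)\le2\max_{s\in U_2}\sum_{i\in J}|S_i(Rs)|. \tag{9}
$$

**Lemma 3.** *Let $\alpha_\gamma<\alpha<1$ and $Q=\lceil32\gamma^2\rceil$. There is $C_0=C_0(\gamma,\alpha,p)\ge1$ with the following property. For every $M\ge1$ and $\epsilon>0$ there is $r_0=r_0(\gamma,\alpha,p,M,\epsilon)$ such that, if $r\ge r_0$ is an integer, $J=(m_0,m_0+Qr]$ is transparent at $R$, and $m_0+(Q+2)r\le N$, then*

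$$
E_{J+2r}(MR)\le C_0M^\alpha,\qquad \sigma_i(MR)\le\epsilon\quad\text{for all }i\in J+2r.
$$

*Proof.* Only analyticity and admissibility on $\mathbf C_+$ are used. We may therefore relabel and rescale so that $m_0=0$ and $R=1$. Put $J^*=(r,(Q+2)r]$.

*Step 1: a bound on $U_1$.* Fix $s\in U_1$. By transparency, every product of distinct $T_i$ with indices in $J$ has modulus at least $\frac12$. Thus $Z_{Qr,Qr}\ge Qr/2$. For $Qr<m\le(Q+2)r$, Lemma 1 gives

$$
|Z_{Qr,m}-Z_{Qr,Qr}|\le\gamma r\sqrt{2Q}\le Qr/4 .
$$

Hence $|T_{Qr+1}\cdots T_m|=Z_{Qr,m}/Z_{Qr,Qr}\ge\frac12$. It follows that $Z_{r,m}\ge r/4$ for $r\le m\le(Q+2)r$. The first inequality of Lemma 1, with $l=r$, now gives

$$
\sum_{i\in J^*}|S_i(s)|^2\le16\gamma^2/r,\qquad s\in U_1. \tag{10}
$$

*Step 2: each $S_i$ is small on a larger set.* Let $b(s)=(s-p)/(s+\bar p)$ and $C_p=7(|p|/\operatorname{Re}p)^2$. For $s\in MU_2$,

$$
\frac{1+|b(s)|}{1-|b(s)|}\le\frac{(|s|+|p|)^2}{\operatorname{Re}s\,\operatorname{Re}p}<C_pM .
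$$

Choose $t<1$ such that $|b|<t$ and $(t+|b|)/(t-|b|)\le C_pM$ on $MU_2$. The set $W=\{s:|b(s)|\le t\}$ is a compact disc in $\mathbf C_+$.

Each $S_i$ is bounded by $1+\gamma$ on $\mathbf C_+$. By Montel's theorem and the identity theorem, functions with this bound that tend to zero on $U_1$ tend to zero uniformly on $W$. In view of (10), we can therefore choose $r_0$ so that

$$
|S_i|\le\min(\epsilon,\epsilon_0)\quad\text{on }W,\qquad i\in J^* .
$$

The number $\epsilon_0=\epsilon_0(\gamma,\alpha)>0$ is fixed in Step 3. This proves the second claim of the lemma.

*Step 3: a sector condition on $W$.* Put $\beta_0=\cos(\pi\alpha/2)$ and fix $\beta$ with $\beta_0<\beta<1/\gamma$. Fix $s\in W$. The map $c\mapsto1/(1-c)$ sends the disc $|c|\le\beta$ onto the disc with centre $1/(1-\beta^2)$ and radius $\beta/(1-\beta^2)$. We may thus choose $|c_i|\le\beta$ with

$$
-\operatorname{Re}\frac{S_i}{1-c_i}=\frac{\beta|S_i|-\operatorname{Re}S_i}{1-\beta^2}.
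$$

In Lemma 2 we have $1-\tilde T_i=S_i/(1-c_i+c_iS_i)$. So $\ln|\tilde T_i|$ equals the last expression up to $O(|S_i|^2)$, with a constant depending only on $\beta$. For sufficiently small $\epsilon_0$,

$$
(1-\beta^2)\ln|\tilde T_i|\ge\beta_0|S_i|-\operatorname{Re}S_i,\qquad i\in J^*.
$$

Apply the third inequality of Lemma 1 to $(\tilde T_i)_{i\in J^*}$, with $l=r$ and $m=(Q+1)r$. The arithmetic–geometric mean inequality gives

$$
\sum_{i\in J^*}\chi_i\ln|\tilde T_i|\le C_1\triangleq\ln\big(\tilde\gamma\sqrt{Q+1}\big),\qquad \chi_i=\min\Big(1,\frac{i-r}r\Big).
$$

Therefore $\beta_0\sum\chi_i|S_i|\le\operatorname{Re}\sum\chi_iS_i+C_1$ throughout $W$. Put $C_2=2C_1/(1-\beta_0)$ and define the analytic function $\Phi=C_2+\sum_{i\in J^*}\chi_iS_i$. Then

$$
\beta_0|\Phi|\le\beta_0\Big(C_2+\sum_{i\in J^*}\chi_i|S_i|\Big)<\operatorname{Re}\Phi\qquad\text{on }W. \tag{11}
$$

*Step 4: growth.* By (11), $|\arg\Phi|<\pi\alpha/2$, so $\Phi^{1/\alpha}$ has positive real part on $W$. By the Schwarz lemma, an analytic function $F$ with positive real part on the unit disc satisfies $|F(z)|\le|F(0)|(1+|z|)/(1-|z|)$. Using the coordinate $z=b(s)/t$, we get

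$$
|\Phi(s)|\le|\Phi(p)|(C_pM)^\alpha,\qquad s\in MU_2 .
$$

By (10) and the Cauchy–Schwarz inequality, $|\Phi(p)|\le C_2+4\gamma\sqrt{Q+1}$. Since $\chi_i=1$ on $J+2r$, inequalities (11) and (9) give the first claim, with $C_0$ independent of $M$, $\epsilon$ and $r$. $\square$

**Lemma 4.** *There is $c_0=c_0(\gamma)>0$ such that, for all large $N$, some block in $(N/2,3N/4]$ of length at least $c_0N$ is transparent at $1$.*

*Proof.* Take $w_i=1$ in (4) and put $y_i=z_{i-1}+1$. Each $y_i$ is analytic on $\mathbf C_+$, and $y_i(p)=i$. Admissibility on $(0,i-1]$ gives $|z_{i-1}|\le\gamma(i-1)$, so $|y_i-i|\le2\gamma i$. The Schwarz lemma on the disc $|s-p|<\operatorname{Re}p$ gives $|y_i|\ge i/2$ on $U_2$.

Since $z_i-z_{i-1}=1-S_iy_i$, inequality (5) implies $\sum_i|S_iy_i|^2\le4\gamma^2N$. On $U_2$ we therefore have $\sum_{i>N/2}|S_i|^2\le64\gamma^2/N$, and hence $\sum_{i>N/2}|S_i|\le8\gamma$. By (9), $E_{(N/2,N]}(1)\le16\gamma$. Thus among any $\lceil32\gamma\rceil$ disjoint blocks in $(N/2,3N/4]$, one is transparent at $1$. $\square$

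The link between transparency and gain is the implication

$$
\sigma_i(R)\le\tfrac12\quad\Longrightarrow\quad R|p|\le2\kappa+\|A\|. \tag{12}
$$

Indeed, at $s=Rp$ we have $|T_i|\ge\frac12$ and $\|K_iS_i\|\le\kappa$, while $T_i=H(sI-A)^{-1}K_iS_i$. As $K_iS_i$ is the transfer function from $w_i$ to $u_i$, this argument also covers Remark 1.

**Part (a).** Fix $\alpha\in(\alpha_\gamma,1)$ and $M>1$, and take $r_0$ from Lemma 3 with $\epsilon=1$. Put $P=\lceil2C_0M^\alpha\rceil$ and $\ell_*=Q\max(r_0,P)$. Start with the block of Lemma 4, and denote its length by $\ell_0$.

Suppose a block of length $\ell_q\ge\ell_*$ is transparent at $M^q$. Apply Lemma 3 to its first $Qr$ indices, where $r=\lfloor\ell_q/Q\rfloor$. The shifted block contains $P$ disjoint blocks of length $\ell_{q+1}=\lfloor Qr/P\rfloor$, and one of them is transparent at $M^{q+1}$. Moreover,

$$
\ell_q/(4P)\le\ell_{q+1}\le\ell_q/2 .
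$$

The shifts total at most $4\ell_0/Q\le N/4$, so all blocks remain inside the chain.

The process stops at a nonempty block with $\ell_q<\ell_*$. At that point $(4P)^q\ge c_0N/\ell_*$, and (12) gives

$$
2\kappa+\|A\|\ge|p|M^q\ge|p|\,(c_0N/\ell_*)^{\ln M/\ln(4P)} .
$$

The exponent tends to $1/\alpha$ as $M\to\infty$. Choosing $\alpha$ close to $\alpha_\gamma$, then $M$ large, and then $N_0$ large proves (a).

**Part (b).** For a static schedule,

$$
S_i(s)=\frac{\det(sI-A)}{\prod_{l=1}^n(s+k_{il})},\qquad\operatorname{Re}k_{il}>0 .
$$

Let $R\ge1$. The maximum modulus of the numerator on $RU_1$ lies between two constant multiples of $R^n$; the lower bound is Cauchy's estimate for a monic polynomial. For $s\in RU_1$, the inequality $|s+k_{il}|\ge\operatorname{Re}s$ and the triangle inequality show that $|s+k_{il}|$ lies between two constant multiples of $R+|k_{il}|$. Hence there is $C_3=C_3(A,\gamma)$ with

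$$
C_3^{-1}\psi_i(R)\le\sigma_i(R)\le C_3\psi_i(R),\qquad \psi_i(R)\triangleq\prod_{l=1}^n\frac R{R+|k_{il}|}.
$$

Fix $\alpha\in(\alpha_\gamma,1)$ and $\epsilon<2^{-n}/C_3$. Choose $M\ge2$ with $4C_3^2C_0M^{\alpha-1}\le\frac12$, and let $r=r_0$ from Lemma 3.

Suppose a block $J$ of length $Qr$ is transparent at $R\ge1$ and $J+2r$ lies in the chain. For $i\in J+2r$ we have $\psi_i(MR)<2^{-n}$, so some $|k_{il}|$ exceeds $MR$. The corresponding factor of $\psi_i(2R)$ is at most $4/M$ times that of $\psi_i(MR)$. The other factors increase with $R$. Therefore

$$
E_{J+2r}(2R)\le\frac{4C_3^2}{M}E_{J+2r}(MR)\le\frac12 .
$$

Thus a shift by $2r$ doubles the scale of transparency. Starting inside the block of Lemma 4, we can repeat this $\lfloor N/(8r)\rfloor$ times. By (12),

$$
2\kappa+\|A\|\ge|p|\,2^{\lfloor N/(8r)\rfloor},
$$

which proves (b). $\square$

### 7.5 Proof of Theorem 4

*The filter.* Choose $\delta>0$ with $\theta\triangleq\pi\alpha/2+2\delta<\arccos(1/\gamma)$, and put $\gamma_1=1/\cos\theta<\gamma$. For $k\ge L$ let $b=5k/\delta$ and

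$$
K_0(s)=k\Big(\frac{s+L}{s+b}\Big)^{1-\alpha}.
$$

On the closed right half-plane, $k(L/b)^{1-\alpha}\le|K_0|\le k$. The function

$$
\frac{s+L}{K_0(s)}=\frac{(s+L)^\alpha(s+b)^{1-\alpha}}k
$$

has argument at most $\theta-\delta$ in absolute value when $|s|\le5k$, and has modulus at least $5$ when $|s|\ge5k$.

The function $K_0$ is analytic on the closed right half-plane, including infinity. Its Taylor polynomials in $(s-1)/(s+1)$ are real, stable and proper, and converge uniformly there. Take as $K$ one of them that is close enough to $K_0$ that

$$
\tfrac12k(L/b)^{1-\alpha}\le|K|\le2k,
$$

and that $g\triangleq(s+L)/K$ satisfies $|\arg g|\le\theta$ or $|g|\ge4$ at every point of the closed half-plane.

In either case, $g+1-z\ne0$ and $|1-z|\le\gamma_1|g+1-z|$ for all $|z|\le1$. In the first case this holds because the angle between $1-z$ and $-g$ is at least $\pi/2-\theta$. In the second it follows from $|1-z|\le2$. The matrix $D(gI+D)^{-1}$, of size $N+1$, is a section of the Toeplitz operator with symbol $(1-z)/(g+1-z)$. Hence

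$$
\|D(gI+D)^{-1}\|\le\gamma_1,\qquad \|(gI+D)^{-1}\|\le\gamma_1\|D^{-1}\|\le\gamma_1(N+1). \tag{13}
$$

*The closed loop.* Write (8) as

$$
\dot{\mathbf d}=-L\mathbf d+D\mathbf u+\tilde{\boldsymbol\xi},\qquad \mathbf u=K(\mathbf w-\mathbf d),
$$

where $D$ acts blockwise and $\|\tilde{\boldsymbol\xi}\|\le L(2\|\mathbf d\|+\|\boldsymbol\eta\|)$. With $\tilde{\boldsymbol\xi}$ regarded as an input, this is a cascade of identical time-invariant loops. It is internally stable, because $K$ is stable and $s+L+K=K(g+1)$ has no zeros with $\operatorname{Re}s\ge0$. Its transfer description is

$$
\mathbf d=D(gI+D)^{-1}\mathbf w+K^{-1}(gI+D)^{-1}\tilde{\boldsymbol\xi}.
$$

Fix $\epsilon\in(0,\frac12)$ with $\gamma_1^2+2\epsilon^2\le\gamma^2(1-2\epsilon)^2$. We have $|K|\ge\frac12L(\delta/5)^{1-\alpha}(k/L)^\alpha$. By (13), the choice $k=C_4LN^{1/\alpha}$, with $C_4=C_4(\gamma,\alpha)$ large, makes the $H_\infty$ norm of the second transfer matrix at most $\epsilon/L$. On every finite horizon,

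$$
(1-2\epsilon)\|\mathbf d\|_2\le\gamma_1\|\mathbf w\|_2+\epsilon\|\boldsymbol\eta\|_2+C_5\|\mathbf e(0)\|,
$$

where $C_5$ does not depend on the horizon or on $\rho(\cdot)$. The Cauchy–Schwarz inequality now gives (2).

Internal stability then gives $\mathbf e,\dot{\mathbf e}\in L_2$, which proves (iii). Finally, the strict small-gain condition $2\epsilon<1$ persists when all signals are weighted by $e^{\lambda t}$ with $\lambda>0$ small. Without disturbances, $e^{\lambda t}\mathbf e$ and its derivative therefore belong to $L_2$, which proves (i). $\square$

### 7.6 Proof of Theorem 5

Fix $\beta$ with $\pi/4<\beta<1/\gamma$, and fix $m\le N$. Define the $m\times m$ matrix

$$
\Theta_{il}=\frac{\beta}{\pi(i-l+\frac12)} .
$$

It is a section of the Toeplitz operator with symbol $\mathrm j\beta e^{-\mathrm j\vartheta/2}$, $0<\vartheta<2\pi$. Hence $\|\Theta\|\le\beta$; this is a classical form of Hilbert's inequality [4].

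Take $x_{-1}=x_0\equiv0$, and let the only disturbances be

$$
w_i=\sum_{l=1}^m\Theta_{il}Hd_l,\qquad 1\le i\le m .
$$

Then $(x_1,\dots,x_m)$ obeys a linear differential equation with bounded coefficients. Apply (2) to these disturbances truncated at a finite time. Since $\gamma\beta<1$, every solution belongs to $L_2$, and hence tends to zero. The determinant of the transition matrix therefore tends to zero. By Liouville's formula, the mean over $[0,t]$ of the trace of the system matrix is negative for all large $t$.

The coefficient of $x_i$ in $w_i$ is $(4\beta/\pi)H$ for $i<m$, and $(2\beta/\pi)H$ for $i=m$. Let $\bar k_i$ be the mean of $\operatorname{tr}(K_iH)$ over $[0,t]$. For one sufficiently large $t$ and all $m\le N$,

$$
ma+\Big(\frac{4\beta}\pi-1\Big)\sum_{i=1}^{m-1}\bar k_i-\Big(1-\frac{2\beta}\pi\Big)\bar k_m<0 .
$$

With $q=2\beta/(\pi-2\beta)>1$, this implies $\bar k_m\ge a+(q-1)\sum_{i=1}^{m-1}\bar k_i$. By induction, $\bar k_m\ge aq^{m-1}$. Since $\bar k_N\le n\kappa$, letting $\beta\to1/\gamma$ completes the proof. $\square$

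## References

[1] S. Blunck. Maximal regularity of discrete and continuous time evolution equations. *Studia Math.*, 146:157–176, 2001.

[2] N. Dungey. Subordinated discrete semigroups of operators. *Trans. Amer. Math. Soc.*, 363:1721–1741, 2011.

[3] A. Farnam and A. Sarlette. Towards a comprehensive impossibility result for string stability. arXiv:1804.04858, 2018.

[4] G. H. Hardy, J. E. Littlewood, and G. Pólya. *Inequalities*. Cambridge University Press, 2nd edition, 1952.

[5] M. E. Khatir and E. J. Davison. Decentralized control of a large platoon of vehicles using non-identical controllers. In *Proc. American Control Conference*, 2004.

[6] R. H. Middleton and J. H. Braslavsky. String instability in classes of linear time invariant formation control with limited communication range. *IEEE Trans. Automat. Contr.*, 55(7):1519–1530, 2010.

[7] R. Pates. Exploiting heterogeneity in the decentralised control of platoons. arXiv:2406.07271, 2024.

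[8] R. Pates and K. Yamamoto. Sensitivity function trade-offs for networks with a string topology. arXiv:1809.07230, 2018.

[9] P. Seiler, A. Pant, and K. Hedrick. Disturbance propagation in vehicle strings. *IEEE Trans. Automat. Contr.*, 49(10), 2004.

[10] V. Ugrinovskii. Distributed robust filtering with $H_\infty$ consensus of estimates. *Automatica*, 47(1):1–13, 2011.

[11] V. Ugrinovskii. Gain-scheduled synchronization of parameter varying systems via relative $H_\infty$ consensus with application to synchronization of uncertain bilinear systems. arXiv:1406.5622, 2014.
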